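# Bicriteria Influence Maximization from Sparse Network Data, without Submodularity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Network interventions are planned from surveys that miss many ties. Field evidence suggests that good seeds can be found anyway. However, the guarantees known to us either assume a submodular diffusion model or need polynomially many observations of the whole network. This leaves out behaviors that require social reinforcement.

We introduce the MEND agent, which needs neither. It applies to any known monotone diffusion driven by independent ties or individuals, provided that seeding a tie's endpoints (or the individual) can substitute for it. Let $\Lambda=O(\epsilon^{-2}\delta^{-2}\log^5 n)$ for a network of $n$ nodes. MEND needs either $\Lambda$ independent snapshots of the ties' states, or one survey that reports each tie independently with a known probability at least $\min\{1,\Lambda p_e\}$. Here $p_e$ is the chance that the tie is used, and a report includes the tie's transmission probabilities. With $(1+\epsilon)k+O(\log^2 n)$ seeds, MEND obtains in expectation a $1-\epsilon$ fraction of what the best $k$ seeds achieve when each tie fails with probability $\delta$. The data requirement is independent of the budget, the time horizon, and the adoption rule. We also show that a logarithmic factor is necessary, and that dropping either relaxation makes the requirement polynomial. Our results concern data, and MEND does not in general run in polynomial time.

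## KEYWORDS

Influence maximization; complex contagion; missing network data; sample complexity

## 1 INTRODUCTION

This paper studies how much network data is needed to choose influential seed nodes. The question matters wherever data collection is a large part of an intervention's cost, as in preventative health and international development.

We are motivated by a finding from the field study of the CHANGE agent by Wilder et al. [15]. Homeless youth reported only 51 of the 112 ties recorded by all of the study's methods combined, which is consistent with known rates of forgetting [4]. Nevertheless, in simulation, seeds chosen from the self-reports obtained at least 87% of the influence of seeds chosen from the combined network. Wilder et al. single out the adequacy of self-reported ties as a question of wider interest.

Their simulations use a variant of the independent cascade model (ICM), in which one successful contact suffices. Adopting a behavior often takes several contacts [5], and field experiments suggest that network-based targeting is valuable in such settings [3]. Here the effect of missing data is much less clear. The objective is not submodular, and one small error can stop a whole cascade. Moreover, a planner who compares roughly $n^k$ seed sets has many opportunities to mistake an accident of the survey for a feature of the network.

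We present MEND (Monotone sEeding from Noisy Data), an agent that handles these difficulties. *For a known monotone diffusion with independent, randomly reported ties, it suffices to observe each tie polylogarithmically more often than a cascade uses it.* The guarantee is in expectation, uses slightly more seeds, and compares against a slightly weakened network. To our knowledge, this is the first polylogarithmic data bound for general nonsubmodular diffusion on arbitrary networks.

**Overview of algorithmic contributions:** First, we prove that *overfitting can be repaired*. If a seed set looks good on the data, then a much smaller set of additional seeds makes it good on a slightly strengthened version of the network that generated the data.

Second, we show how to find the repair, even though it depends on the unknown network. MEND chooses it from a fresh portion of the data. That choice may overfit in turn, but its own repair is smaller still. Logarithmically many rounds suffice.

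Third, we show that one incomplete survey can supply all of the independent portions that are needed.

**Overview of lower bounds:** The factor $\Lambda$ must be $\Omega(\log n)$, even for the ICM. Within our class of models, $\Omega(\sqrt n)$ snapshots can be necessary if no extra seeds are allowed. The same holds if the benchmark is not weakened, even when the budget is doubled.

## 2 RELATED WORK

Kempe et al. [10] formalized influence maximization. Averaging over simulations gives a general sample bound of $O(\epsilon^{-2}kn\log n)$; see [11]. Sadeh et al. [11] improved this to $O(\epsilon^{-2}kT\log n)$ for $T$ steps of an independent, strongly submodular model. Spaeh et al. [13] give faster algorithms and refined sample bounds, also for submodular models. These guarantees use neither of our relaxations, and so are not implied by ours. In exchange, we remove submodularity and the dependence on $k$ and $T$. Seddighin [12] and Zhang [16] remove the dependence on $k$ from the *running time* for the ICM when the network is available.

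For unknown networks, Wilder et al. [14] give guarantees under community structure. Eckles et al. [6] treat the ICM on arbitrary graphs using edge queries, with an additive loss of $\epsilon n$. Akbarpour et al. [1] show that a few extra seeds can substitute for network data in certain random graph models. Our extra seeds are targeted, and they correct a plan made from data.

For general decision problems, the closest work is by Guo et al. [7]. They obtain sample bounds nearly linear in the number of independent coordinates, by optimizing over the product of the empirical marginals. We use the same estimator. Shading an estimate downward to exploit monotonicity appears in auction design [8]. Our moment inequality is modeled on global hypercontractivity [9], which controls a high moment by a sum over sets of coordinates. Fixing a small core while raising the density of the remaining coordinates is also familiar from the sunflower lemma [2]. Our proofs do not invoke these results.

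## 3 PROBLEM DESCRIPTION

**Influence:** There is a set $V$ of $n\ge10$ nodes. The diffusion is driven by at most $n^2$ independent *components*. Component $e$ has a state $\omega_e$ in a finite set that contains an *off* state $0$. It also has an *anchor* $a(e)\subseteq V$ of at most two nodes. The state vector $\omega$ has an unknown product distribution $\mu$ with marginals $\mu_e$. We write $p_e=\Pr[\omega_e\ne0]$.

Seeding $S$ yields a payoff $F(S,\omega)\in[1,n]$, where the function $F$ is known. Let $\omega^{-e}$ be $\omega$ with $e$ switched off. We call the diffusion *monotone* if

- **(M1)** $F(S,\omega)\le F(S',\omega)$ whenever $S\subseteq S'$;
- **(M2)** $F(S,\omega^{-e})\le F(S,\omega)\le F(S\cup a(e),\omega^{-e})$ for all $S$, $\omega$, and $e$.

Thus a component never hurts, and it never helps more than seeding its anchor would. Write $f(S,\mu)=\mathbb E_{\omega\sim\mu}F(S,\omega)$.

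There are two main examples. In both, seeds are active from the start and active nodes stay active. The payoff counts active nodes at any chosen horizon, with zero rounded up to one.

*Ties.* Each pair of nodes is a component, anchored at that pair. Its state lists the times and directions in which it can carry a message from an active node. Strangers have $p_e=0$. A node activates according to any known rule that is monotone in the messages it has received. This includes the ICM, its repeated-attempt variant in [15], and complex contagions that require several distinct contacts.

*Individuals.* Each node is a component, anchored at itself. Its state is its activation rule, a monotone Boolean function of the active set. The off rule never fires. These are the independent stochastic diffusion models of [11]. They include linear, fractional, and general threshold models.

**Data:** We consider two alternatives.

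- *Reports.* Each component $e$ is reported independently with probability $r_e$. A report reveals $\mu_e$ and $r_e$. An unreported tie looks the same as a pair of strangers. For individuals, a report is an interview.
- *Snapshots.* We observe independent draws of the whole vector $\omega$, as in [11]. For ties, a snapshot is a log of one period's contacts.

**Benchmark:** For $c\in[0,1]$, let $c\mu$ be the distribution obtained from $\mu$ by independently switching off each component with probability $1-c$. By (M2), $f(S,c\mu)$ is nondecreasing in $c$. For a budget $1\le k\le n$, define
$$\mathrm{OPT}_\delta=\max_{|S|=k}f\big(S,(1-\delta)\mu\big).$$
In the ICM, this is the full-information optimum with all propagation probabilities multiplied by $1-\delta$.

## 4 MEND: AN AGENT FOR SEEDING FROM SPARSE DATA

We first describe the planner, and then the procedure that supplies its input. Fix $\epsilon\in[1/n,1/2]$ and $\delta\in(0,1/2]$, and set
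$$J=\lceil200\ln n\rceil,\qquad \beta=\frac{\delta}{J+1},\qquad \tau=\frac{\epsilon^2}{1000\ln n},\qquad \gamma=\frac{8\ln n}{\tau},$$
$$R=\left\lceil\frac{32\gamma}{\beta^2}\right\rceil,\qquad \Lambda=(J+1)R=O\!\left(\frac{\log^5n}{\epsilon^2\delta^2}\right).$$

### 4.1 Planning with repairs

Algorithm 1 receives independent estimates $\nu^0,\dots,\nu^J$ of $\mu$. It makes an initial plan and then buys repairs at increasing prices. Round $j$ uses the strength and price
$$c_j=(1-\delta)(1+\beta)^j,\qquad \lambda_j=\min\left\{\frac{2^j\ln n}{\epsilon k},\frac1{64}\right\}.$$
Note that $c_{J+1}\le(1-\delta)e^\delta\le1$. All rounds take place before the intervention begins.

**Algorithm 1** Plan and repair

1. Choose $S_0$ of size $k$ to maximize $f(S_0,c_0\nu^0)$.
2. For $j=1,\dots,J$:
   - Choose $A_j\subseteq V$ to maximize $e^{-\lambda_j|A_j|}f(S_{j-1}\cup A_j,\,c_j\nu^j)$.
   - Set $S_j=S_{j-1}\cup A_j$.
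3. Return $S_J$.

**THEOREM 4.1.** *Consider any diffusion with independent components that satisfies (M1) and (M2). Suppose MEND receives either $\Lambda$ snapshots, or reports with $r_e\ge\min\{1,\Lambda p_e\}$ for every $e$. Then its output always satisfies $|S_J|\le(1+\epsilon)k+O(\log^2n)$, and*
$$\mathbb E\,f(S_J,\mu)\ge(1-\epsilon)\,\mathrm{OPT}_\delta,$$
*where the expectation is over the data and MEND's random choices.*

The proof is in Section 5. A survey that just meets the condition contains at most $\Lambda\sum_ep_e$ reports in expectation. This is $\Lambda$ times the expected number of components that are on in one realization.

When each activation depends on few components, we can compare against the unweakened optimum.

**COROLLARY 4.2.** *In either example of Section 3, suppose that every activation would still occur if all but some $D\ge1$ components were switched off. Then Theorem 4.1 with $\delta=\epsilon/D$ gives expected influence at least $(1-2\epsilon)\mathrm{OPT}_0$.*

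*Proof.* Each activation survives the weakening with probability at least $(1-\delta)^D\ge1-\epsilon$. Hence $\mathrm{OPT}_\delta\ge(1-\epsilon)\mathrm{OPT}_0$. ∎

For example, take the diffusion model of [15] with propagation probability $p$, horizon $T$, and all seeds present at the start. Then $D=T$ and $p_e\le2pT$. A reporting probability of $\min\{1,O(pT^3\epsilon^{-4}\log^5n)\}$ therefore suffices.

### 4.2 Building the estimates

Call a random variable $X\in[0,1]$ with mean $x$ *accurate* if
$$\mathbb E\,e^{tX}\le\exp(tx+t^2x/R)\qquad\text{for }0\le t\le R.\tag{1}$$
Constants are accurate. So is any sum of at most $R$ independent variables with values in $[0,1/R]$, because $e^z\le1+z+z^2$ on $[0,1]$. Multiplying by $c\in[0,1]$ preserves accuracy.

An *estimate of $\mu$* is a random product distribution $\nu$ whose marginals are chosen independently and have the following property. For every $e$ and every function $y$ from its states to $[0,1]$ with $y(0)=0$, the random variable $\mathbb E_{\nu_e}y$ is accurate with mean $\mathbb E_{\mu_e}y$.

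In particular, $\mathbb E\nu_e=\mu_e$. Since $f$ is affine in each marginal, every fixed $S$ satisfies
$$\mathbb E\,f(S,c\nu)=f(S,c\mu).\tag{2}$$

**LEMMA 4.3.** *Either data source in Theorem 4.1 yields $J+1$ independent estimates of $\mu$.*

*Proof.* Given snapshots, divide them into $J+1$ groups of size $R$. Let $\nu^j$ be the product of the empirical marginals in group $j$. Each $\mathbb E_{\nu^j_e}y$ is a sum of $R$ independent variables in $[0,1/R]$ and has the required mean.

Given reports, put $\nu_e^j=\mu_e$ whenever $r_e=1$. For any other component,
$$\pi_e:=1-(1-Rp_e)^{J+1}\le\Lambda p_e\le r_e.$$
If $e$ is reported, then with probability $\pi_e/r_e$ draw $J+1$ independent Bernoulli$(Rp_e)$ bits conditioned on not all being zero. In every other case, set all the bits to zero. This uses no information about unreported components. Unconditionally, the bits are independent Bernoulli$(Rp_e)$ variables.

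If bit $j$ is zero, let $\nu^j_e$ be always off. Otherwise, let $\nu_e^j$ draw from $\mu_e(\cdot\mid\omega_e\ne0)$ with probability $1/R$, and be off with the remaining probability. Then $\mathbb E_{\nu^j_e}y$ lies in $[0,1/R]$ and has mean $\mathbb E_{\mu_e}y$. ∎

## 5 EXPLAINING MEND'S GUARANTEE

The analysis rests on a dichotomy. If a component has little effect on the payoff, then a slight increase in its strength covers our error in estimating it. If it has a large effect, then seeding its anchor gains enough to justify the price. We express this as a moment bound in which *the required accuracy $R$ does not grow with the order of the moment*. This is what allows a union bound over $n^k$ plans without more data.

### 5.1 One component

**LEMMA 5.1.** *Let $X$ be accurate with mean $x$, and suppose $x'=(1+\beta)x\le1$. For every positive, nondecreasing affine function $\phi$ on $[0,1]$ and every real $m\ge8\gamma$,*
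$$\mathbb E\,\phi(X)^m\le\phi(x')^m+e^{-\gamma}\phi(1)^m.$$

*Proof.* Rescale so that $\phi(z)=1+b(z-x')$, where $b\ge0$.

Suppose first that $mb\le\beta R$. Applying (1) with $t=mb$ gives
$$\mathbb E\,\phi(X)^m\le\mathbb E\,e^{t(X-x')}\le\exp(tx+t\beta x-tx')=1.$$

Now suppose that $mb>\beta R$, so that $mb\ge8\gamma$. We consider three ranges of $X$.

If $X\le x'$, then $\phi(X)^m\le1$.

If $X\le1/2$, then $\phi(1)-\phi(X)\ge b/2$, while $\phi(1)\le1+b$. Since $mb/(1+b)\ge\frac12\min\{m,mb\}\ge4\gamma$, we have
$$\left(\frac{\phi(X)}{\phi(1)}\right)^m\le\exp\left(-\frac{mb}{2(1+b)}\right)\le e^{-2\gamma}.$$

Otherwise $X>z_0:=\max\{x',1/2\}$. Apply (1) with $t=\beta R/2$ and use $x\le z_0/(1+\beta)$ to obtain
$$\Pr[X>z_0]\le\exp\left(-tz_0\,\frac{\beta/2}{1+\beta}\right)\le e^{-\beta^2R/16}\le e^{-2\gamma}.$$
On this event we use $\phi(X)\le\phi(1)$.

Adding the three contributions gives $\mathbb E\,\phi(X)^m\le1+2e^{-2\gamma}\phi(1)^m$. This suffices because $\gamma\ge1$. ∎

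### 5.2 The whole network

For a set $Z$ of components, let $a(Z)$ be the union of their anchors. Throughout this subsection, $\nu$ is an estimate of $\mu$, $c>0$, and $c'=(1+\beta)c\le1$.

**LEMMA 5.2.** *For every fixed $S$ and every $m\ge8\gamma$,*
$$\mathbb E\,f(S,c\nu)^m\le\sum_Ze^{-\gamma|Z|}f\big(S\cup a(Z),c'\mu\big)^m,$$
*where the sum is over all sets of components.*

*Proof.* Number the components $1,\dots,N$. Let $\xi^i$ use the marginals of $c'\mu$ on the first $i$ components and those of $c\nu$ on the rest. We claim that for every fixed $S'$,
$$\mathbb E\,f(S',\xi^{i-1})^m\le\mathbb E\,f(S',\xi^i)^m+e^{-\gamma}\,\mathbb E\,f(S'\cup a(i),\xi^i)^m.\tag{3}$$
Applying (3) successively for $i=1,\dots,N$ proves the lemma.

To prove (3), condition on every marginal of $\nu$ except $\nu_i$. Let $g(w)$ be the payoff of $S'$ when $\omega_i=w$, averaged over the other components under $\xi^i$. Let $g^+$ be the corresponding payoff of $S'\cup a(i)$ when $\omega_i=0$. By (M2),
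$$1\le g(0)\le g(w)\le g^+.$$
Set $\phi(z)=g(0)+(g^+-g(0))z$. We can then write $g(w)=\phi(y(w))$ for a function $y$ with values in $[0,1]$ and $y(0)=0$.

The variable $X=c\,\mathbb E_{\nu_i}y$ is accurate with mean $x=c\,\mathbb E_{\mu_i}y$. Furthermore,
$$f(S',\xi^{i-1})=\phi(X),\qquad f(S',\xi^i)=\phi((1+\beta)x).$$
The first inequality of (M2) gives $\phi(1)=g^+\le f(S'\cup a(i),\xi^i)$. Lemma 5.1 now yields (3). ∎

Define the value of a seed set after its best repair at price $\lambda$ by
$$U_\lambda(S,\mu)=\max_{B\subseteq V}e^{-\lambda|B|}f(S\cup B,\mu).$$
This value lies in $[1,n]$ and is nonincreasing in $\lambda$. The next lemma shows that it accounts for the apparent value of any plan, even one chosen after seeing the data.

**LEMMA 5.3.** *Fix $S$ and $0<\lambda\le1/32$. For any set $A$, which may depend arbitrarily on $\nu$,*
$$\mathbb E\big[e^{-\tau\lambda|A|}f(S\cup A,c\nu)\big]\le e^\tau\,\mathbb E\,U_\lambda(S\cup A,c'\mu).$$

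*Proof.* Take $m=\gamma/(4\lambda)\ge8\gamma$, and first fix a set $B$. Since $|a(Z)|\le2|Z|$,
$$f(S\cup B\cup a(Z),c'\mu)^m\le e^{\gamma|Z|/2}\,U_\lambda(S\cup B,c'\mu)^m.$$
Lemma 5.2 and $\gamma\ge6\ln n$ therefore give
$$\mathbb E\left(\frac{f(S\cup B,c\nu)}{U_\lambda(S\cup B,c'\mu)}\right)^m\le(1+e^{-\gamma/2})^{n^2}\le2.$$
By Markov's inequality, the ratio exceeds $n^{(2|B|+8)/m}=e^{\tau\lambda(|B|+4)}$ with probability at most $2n^{-2|B|-8}$. Summed over all $B\subseteq V$, these probabilities total $2n^{-8}(1+n^{-2})^n\le4n^{-8}$.

Outside this exceptional event, we may substitute $B=A$. On the event, the payoff is at most $n$. The left side of the lemma is thus at most
$$e^{\tau/8}\,\mathbb E\,U_\lambda(S\cup A,c'\mu)+4n^{-7}.$$
The claim follows because $U_\lambda\ge1$, and $4n^{-7}\le\tau/2$ when $n\ge10$ and $\epsilon\ge1/n$. ∎

### 5.3 Proof of Theorem 4.1

**Number of seeds:** The empty set scores at least $1$ in round $j$, so $ne^{-\lambda_j|A_j|}\ge1$. Hence $|A_j|\le\max\{\epsilon k/2^j,\,64\ln n\}$. Summing gives $|S_J|\le(1+\epsilon)k+64J\ln n$.

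**Initial plan:** For $0\le j\le J$, let
$$u_j=\mathbb E\,U_{\lambda_{j+1}}(S_j,c_{j+1}\mu).$$
By (2) and the choice of $S_0$, we have $\mathbb E f(S_0,c_0\nu^0)\ge\mathrm{OPT}_\delta$. Lemma 5.3 with $S=\emptyset$, $A=S_0$, and $\lambda=\lambda_1$ gives
$$\mathrm{OPT}_\delta\le e^{\tau\lambda_1k+\tau}u_0.\tag{4}$$

**Raising the price:** Condition on the rounds before $j\ge1$, which are independent of $\nu^j$. The planner could choose the set attaining $U_{\lambda_j}(S_{j-1},c_j\mu)$. By (2), its actual choice scores at least that much in expectation. Now apply Lemma 5.3 at price $2\lambda_j$, noting that $2\tau\lambda_j\le\lambda_j$. Averaging over the earlier rounds gives
$$u_{j-1}\le\mathbb E\big[e^{-\lambda_j|A_j|}f(S_j,c_j\nu^j)\big]\le e^\tau\,\mathbb E\,U_{2\lambda_j}(S_j,c_{j+1}\mu).\tag{5}$$
Since $\lambda_{j+1}\le2\lambda_j$, this implies $u_{j-1}\le e^\tau u_j$.

**Finishing the repairs:** Let $j_0=\lceil\log_2n\rceil\le2\ln n$. For $j>j_0$ the price is constant at $\lambda=1/64$. Put $\theta=e^{-\lambda}$. For these rounds,
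$$U_{2\lambda}(S_j,c_{j+1}\mu)\le(1-\theta)f(S_J,\mu)+\theta\,U_\lambda(S_j,c_{j+1}\mu).\tag{6}$$
Indeed, if the empty repair attains the left side, then that side is at most both $f(S_J,\mu)$ and $U_\lambda(S_j,c_{j+1}\mu)$. If a nonempty repair attains it, then it is at most $\theta U_\lambda(S_j,c_{j+1}\mu)$.

Write $\Phi=\mathbb Ef(S_J,\mu)\ge1$. By (5) and (6),
$$u_{j-1}\le e^\tau\big((1-\theta)\Phi+\theta u_j\big)\qquad(j_0<j\le J).$$
We have $u_J\le n$ and $\theta^{J-j_0}\le n^{-3}$. Unrolling all the rounds gives
$$u_0\le e^{\tau J}(\Phi+n^{-2})\le e^{\tau J+n^{-2}}\Phi.$$
Finally,
$$\tau\lambda_1k+\tau(J+1)+n^{-2}\le\frac\epsilon{500}+\frac{\epsilon^2}4+\epsilon^2\le\epsilon.$$
Together with (4), this yields $\Phi\ge e^{-\epsilon}\mathrm{OPT}_\delta\ge(1-\epsilon)\mathrm{OPT}_\delta$. ∎

## 6 LIMITS ON WHAT THE DATA CAN SUPPORT

We now address three questions. Can $\Lambda$ be constant? Can we avoid extra seeds? Can we avoid weakening the benchmark? In general, each answer is no, even with unlimited computation.

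In every construction, components are ties that are either live or off, and $n$ is sufficiently large. We draw the instance at random. A guarantee that holds for every instance must also hold on average.

### 6.1 A logarithmic factor is necessary

**PROPOSITION 6.1.** *Consider the ICM with $n^{-1/4}\le p\le1/\ln^2n$ and $k=\lfloor n^{1/4}\rfloor$. Suppose each tie is reported with probability $r\le p\ln n/20000$. No algorithm using $2k$ seeds guarantees expected influence $\frac12\mathrm{OPT}_{1/2}$.*

*Proof.* Form $M=\lfloor\sqrt n\rfloor$ disjoint groups, each with a hub and $D=\lceil100/p\rceil$ other nodes. All remaining nodes are isolated. Each group is independently *large* with probability $2k/M$. In a large group, the hub is tied to all $D$ nodes. In a small group, each of these ties exists independently with probability $1/100$.

With probability $1-o(1)$, at least $k$ groups are large and every small group has at most $D/50$ ties. In particular, $\mathbb E\,\mathrm{OPT}_{1/2}\ge(50-o(1))k$.

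A group with $j$ reported ties has likelihood ratio at most $100^j$ in favor of being large. If $j\le(\ln n)/40$, its posterior probability of being large is therefore $O(n^{-1/4+0.12})=o(1)$. Since $rD\le(\ln n)/100$, a Chernoff bound shows that only $o(k)$ large groups have more reports than this, in expectation. Any algorithm thus seeds $o(k)$ large groups in expectation.

A seeded group contributes at most $102$ nonseed nodes in expectation, and at most $4$ if it has at most $D/50$ ties. The expected influence is at most $2k+8k+o(k)$. ∎

The same bound applies to $L\le(\ln n)/20000$ snapshots, since they can be simulated from reports with $r=1-(1-p)^L$.

### 6.2 Extra seeds are necessary

**PROPOSITION 6.2.** *For every $k\le n^{1/4}$, there is a monotone diffusion for which guaranteeing $\frac12\mathrm{OPT}_{1/2}$ with only $k$ seeds requires $\Omega(\sqrt n)$ snapshots, or a reporting ratio $r_e/p_e=\Omega(\sqrt n)$.*

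*Proof.* Influence spreads along live ties, and everybody adopts once $k+1$ nodes are active. The network has one tie, placed uniformly at random and live with probability $n^{-1/2}$. Thus $\mathrm{OPT}_{1/2}\ge\sqrt n/2$.

With $L$ snapshots or reporting ratio $L$, the tie is seen with probability at most $L/\sqrt n$. If it is unseen, the seeds touch it with probability at most $2k/n$. The expected influence is at most $k+L+2k/\sqrt n$. ∎

### 6.3 Weakening the benchmark is necessary

**PROPOSITION 6.3.** *Let $k$ be a large multiple of $6$, and let $n=2k^2$. There is a monotone diffusion for which guaranteeing $\frac12\mathrm{OPT}_0$ with $2k$ seeds requires $\Omega(k)$ snapshots.*

*Proof.* The network is a perfect matching with $k^2$ ties. Choose $M=2^{k/6}$ node sets $K_j$ of size $k$ and tie sets $E_j$ of size $k^2/2$, such that for $i\ne j$,
$$|K_i\cap K_j|\le k/4,\qquad |E_i\cap E_j|\le k^2/3.$$
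Uniform random choices work, since each pair violates these conditions with probability $e^{-\Omega(k\log k)}$. A set of $2k$ nodes contains at most two of the $K_j$.

The payoff is $n$ if, for some $j$, the seed set contains $K_j$ and at least $k^2/4+20k$ ties of $E_j$ are live or have both ends seeded. Otherwise it is $\max\{1,|S|\}$. Both (M1) and (M2) hold.

Pick a hidden index $i$ uniformly. Ties in $E_i$ are live with probability $1/2+48/k$, and the other ties with probability $1/2$. The expected number of live ties is $k^2/4+24k$ in $E_i$, and at most $k^2/4+16k$ in every other $E_j$. At most $k$ ties have both ends seeded. Hoeffding's inequality therefore gives $\mathrm{OPT}_0\ge0.99n$. It also shows that any $2k$ seeds not containing $K_i$ have value at most $2k+2e^{-36}n$.

A successful algorithm must consequently produce a list of at most two indices that contains $i$ with probability at least $0.4$. One snapshot has relative entropy at most $(k^2/2)\cdot4(48/k)^2=4608$ with respect to the model in which all probabilities are $1/2$. So $L$ snapshots carry at most $4608L$ nats about $i$. Fano's inequality for lists gives $0.4\ln(M/2)\le4608L+\ln2$, and hence $L=\Omega(k)$. ∎

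## 7 DISCUSSION AND CONCLUSION

This paper shows that submodularity is not needed for influence maximization from sparse data. For monotone diffusions with independent components, a polylogarithmic amount of observation per use suffices, once we allow slightly more seeds and a slightly weakened benchmark. Neither allowance can be dropped in general.

Several limitations remain. MEND solves $O(\log n)$ planning problems, each of which may be NP-hard. Its constants are too large to account numerically for a pilot study with fewer than a hundred participants. In the report model, omissions must be independent with known rates, and components with $p_e\ge1/\Lambda$ must always be reported. We also assume that selected seeds participate, whereas CHANGE accounts for absences. Finally, the best dependence on $n$ lies somewhere between $\log n$ and $\log^5n$.

One lesson may carry over to practice. A plan that overfits an incomplete survey can still be useful, if the planner holds back a few seeds and some of the data with which to repair it.
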